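# STORAGE REQUIRED FOR FINITE TERMINATION ON GENERIC NONQUADRATIC MODELS

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the exact minimization of $\varphi(q_1(x),\dots,q_k(x))$, $x\in R^n$, where $\varphi$ is known and the $q_i$ are unknown polynomials. Suppose that $\varphi$ is analytic and satisfies no algebraic differential equation. We prove that a method built from $C^\infty$ operations, which finds a nondegenerate minimizer for an open set of polynomials, must store at least $p$ numbers, however many steps it takes. Here $p=(r+1)(r+2)/2$ for one quadratic and $r<n$ linear functions, $p=(n+1)(r+2)$ for two quadratic and $r$ linear functions, and $p>n^2/2$ for three quadratic functions. In the regular case, conjugate gradient algorithms attain these bounds up to $O(n+k)$, given evaluations of the $q_i$ and of combinations of their gradients, and one perfect minimization of a stored model. A similar lower bound is proved for a quadratic function plus a sum of exponentials.

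**Keywords:** Conjugate gradient methods, extended conic functions, finite termination, storage, superpositions of functions.

**AMS classification:** 65K10, 12H05, 26B40.

## 1. INTRODUCTION

The method of Hestenes and Stiefel [7] minimizes a strictly convex quadratic function exactly while keeping only a few vectors. Several authors have retained both properties for richer models. Fried [6] and Boland et al. [3] treated nonlinear scalings of a quadratic function. Lukšan treated the conic functions of Davidon [4] and the extended conic functions $\varphi(q,l)$, where $q$ is quadratic and $l$ is linear [11], [12]. These constructions leave open how far the model can be enlarged before linear storage is lost.

We answer this question for generic analytic functions $\varphi$ of two or more polynomials of bounded degree. Linear storage is possible in only two cases: one quadratic function with $O(\sqrt n)$ linear functions, and two quadratic functions with $O(1)$ linear functions. The main result is the lower bound. It allows any finite number of evaluations and arbitrary smooth operations, which may be tailored to $\varphi$. It does not assume that the method uses conjugate directions or stays in the span of the gradients.

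Earlier impossibility results are of a different kind. Faber and Manteuffel [5] characterized the matrices that admit optimal short recurrences. The bounds in [13], [14] and [17] count bits and limit the speed of approximate convex minimization or feasibility algorithms. Abelson [1] bounded the number of real messages in a smooth distributed computation. In our setting, insufficient storage excludes termination altogether.

Our question is related to Hilbert's thirteenth problem on superpositions. Ostrowski [16] proved that a certain function is not a superposition of algebraic functions and analytic functions of one variable, by showing that it satisfies no algebraic differential equation. That criterion does not apply here, since the minimum does satisfy such equations as a function of the coefficients. We use instead the constants of a derivation chosen separately for each operation of the method. Arguments with constants are classical in differential algebra [8], and Nishioka [15] used a related approach for the first Painlevé equation.

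Section 2 defines the models and the methods. Section 3 proves the lower bound. Section 4 gives algorithms that attain it, built from standard recurrences. Section 5 extends the lower bound to an elementary model and states what remains open.

## 2. MODEL FUNCTIONS AND METHODS

Let $k\ge2$, $d=d_1\ge\dots\ge d_k\ge1$ and $d\ge2$. Let $q=(q_1,\dots,q_k)$, where $q_i$ is a polynomial on $R^n$ of degree at most $d_i$. Let $\varphi$ be real analytic on a connected open set $W\subset R^k$. We consider

$$F(x)=\varphi(q(x)),\qquad x\in X=\{x:q(x)\in W\}.\tag{2.1}$$

The coefficients of all the $q_i$ form the *data* $\theta\in R^D$. We write $\gamma=q(0)$ and $b_i=\nabla q_i(0)$, and we denote partial derivatives of $\varphi$ by $\varphi_\alpha$, where $\alpha$ is a multi-index. A stationary point of $F$ satisfies

$$\sum_{i=1}^k\lambda_i\nabla q_i(x)=0\tag{2.2}$$

with $\lambda=\nabla\varphi(q(x))$. We put $G=\sum_i\lambda_i\nabla^2q_i(x)$.

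A nonempty open set $U$ of data is *admissible* if $F$ has a local minimizer $x^*(\theta)$, depending continuously on $\theta\in U$, at which $\nabla^2F$ and $G$ are nonsingular. Then $x^*$ is analytic in $\theta$.

The function $\varphi$ is *differentially transcendental* if the functions $w_1,\dots,w_k$ and $\varphi_\alpha(w)$, $|\alpha|\ge1$, satisfy no nontrivial polynomial equation with integer coefficients. This is the typical case. Choose $w^0\in W$ with algebraically independent coordinates, and add to any analytic function the series $\sum c_\alpha(w-w^0)^\alpha/\alpha!$ with independent $c_\alpha$ uniformly distributed on $[-\varepsilon,\varepsilon]$. With probability one, each of the countably many equations fails at $w^0$.

A *method with storage* $S$ keeps a vector in $R^S$, initially constant, and executes a finite list of instructions of the following types.

(a) Apply to the stored vector a $C^\infty$ map, defined on an open subset of $R^S$. The map may depend on $\varphi$, on $U$ and on the position in the list.

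(b) For a stored point $x$, write $F(x)$ and $\nabla F(x)$ into the storage.

(c) For a stored pair $(x,\mu)\in R^n\times R^k$, write $q(x)$ and $\sum_i\mu_i\nabla q_i(x)$ into the storage.

Instruction (c) plays the role of the assumption in [11, Section 5] that the partial derivatives of the model can be computed. Allowing it strengthens the lower bound. The method *terminates on* $U$ if, for every $\theta\in U$, all instructions are defined and $n$ prescribed components finally contain $x^*(\theta)$.

Let $a$ be the number of indices with $d_i=d$. For $d=2$, let $r=k-a$ be the number of linear functions. We always suppose that one of the following cases occurs, and we define

$$p=\begin{cases}(r+1)(r+2)/2,& d=2,\ a=1,\ r<n,\\[2pt] (n+1)\big(k+(a-2)n/2\big),& d=2,\ a\ge2,\\[2pt] k+a\binom nd,& 3\le d\le n.\end{cases}\tag{2.3}$$

In every case $p>k$. If $\theta_j$ is the coefficient of the monomial $x^\beta$ in $q_i$, we put

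$$f_j=\lambda_ix^\beta .\tag{2.4}$$

The next lemma explains the number $p$.

**Lemma 2.1.** *There are real data and a solution $(\lambda,x)$ of (2.2), with $\lambda_1\ne0$ and $\det G\neq0$, having the following property. If $x$ is regarded, near this solution, as a function of the free variable $\lambda$, then the functions $f_1,\dots,f_D$ span a space of dimension at least $p$.*

Proof. (a) Let $d=2$ and $a=1$. Take $q_1=\frac12x^{\rm T}x$ and $q_{i+1}=-x_i$. Then $x_i=\lambda_{i+1}/\lambda_1$ for $i\le r$. The span contains the $p$ functions $\lambda_i\lambda_j/\lambda_1$, $1\le i\le j\le k$.

(b) Let $d=2$ and $a\ge2$. Choose distinct nonzero numbers $t_1,\dots,t_n$. Take $q_1=\sum_j(\frac12x_j^2-x_j)$, $q_i=\frac12\sum_jt_j^{i-1}x_j^2$ for $2\le i\le a$, and $q_i=0$ for $i>a$. Then

$$x_j=\lambda_1/g_j,\qquad g_j=\sum_{i\le a}t_j^{i-1}\lambda_i .$$

Any $a$ of the forms $\lambda_1,g_1,\dots,g_n$ are linearly independent. Let $\Lambda_m$ be the space of linear forms in $\lambda_1,\dots,\lambda_m$. The span contains the following functions:

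1. $\ell x_j^2$, with $\ell$ in a fixed complement of $g_j$ in $\Lambda_a$;
2. $\ell x_jx_l$, $j<l$, with $\ell$ in a fixed complement of ${\rm span}(g_j,g_l)$ in $\Lambda_a$;
3. $\ell x_j$, with $\ell$ in a fixed complement of $g_j$ in $\Lambda_k$;
4. $\ell\in\Lambda_k$.

Suppose that a sum of such functions vanishes. Multiplying by $g_j^2$ and restricting to $g_j=0$ shows that the terms of the first type vanish. Terms of the second type occur only for $a\ge3$; they are removed by multiplying by $g_jg_l$ and restricting to $g_j=g_l=0$. Multiplying by $g_j$ and restricting to $g_j=0$ then removes the third type, so the fourth vanishes too. The dimension is therefore at least

$$(a-1)n+(a-2)\binom n2+(k-1)n+k=p .$$

(c) Let $d\ge3$. Take $q_1=\sum_j(\frac13x_j^3+t_jx_j)$ with distinct $t_j$, $q_2=-\sum_jx_j$, and $q_i=0$ for $i>2$. Then $x_j=(\lambda_2/\lambda_1-t_j)^{1/2}$ for large $\lambda_2/\lambda_1$. Analytic continuation changes the signs of these roots independently. Hence the products $\prod_{j\in I}x_j$, $I\subset\{1,\dots,n\}$, are linearly independent over the rational functions of $\lambda$. The functions $\lambda_1,\dots,\lambda_k$ and $\lambda_i\prod_{j\in I}x_j$, with $i\le a$ and $|I|=d$, give the assertion. □

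## 3. THE LOWER BOUND

Fix an admissible set $U$ and a point $\theta^0\in U$. Let $\mathcal O$ be the ring of real formal power series in $\theta-\theta^0$, and let $\mathcal K$ be its field of fractions. We replace every $C^\infty$ function of $\theta$ by its Taylor series at $\theta^0$. This respects arithmetic, differentiation and composition, and it is injective on analytic germs.

For a subfield $L\subset\mathcal K$, let $\overline L$ be the field of elements of $\mathcal K$ that are algebraic over $L$. We call a subfield $K$ *closed* if it contains $\mathbb Q(\theta)$, satisfies $\overline K=K$, and is stable under all $\partial/\partial\theta_j$. The field $K_0=\overline{\mathbb Q(\theta)}$ is closed.

Let $K$ be closed, let $u_1,\dots,u_S\in K\cap\mathcal O$, and let $\psi$ be a $C^\infty$ function of $S$ variables defined near $u(\theta^0)$. Adjoin $\psi$ and all its partial derivatives, evaluated at $u$:

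$$K'=\overline{K(\psi_\alpha(u):|\alpha|\ge0)}.\tag{3.1}$$

By the chain rule, $K'$ is closed. We call it an *extension of width* $S$.

Every number stored by a method lies in a field obtained from $K_0$ by finitely many extensions of width $\max(S,k)$. Indeed, instruction (a) applies functions of $S$ variables, instruction (b) needs only $\varphi$ and its derivatives, and instruction (c) is polynomial in the data and the stored numbers. Real constants are included, since $\psi$ may be constant.

For $c\in K^D$, we consider on $\mathcal K$ the derivation

$$\delta=\sum_{j=1}^Dc_j\,\partial/\partial\theta_j .\tag{3.2}$$

An element annihilated by $\delta$ is called a $\delta$-*constant*.

**Lemma 3.1.** *Let $J\subset\mathcal K$ be algebraically independent over a closed field $K$, and let $K'$ be given by (3.1). Suppose that a derivation (3.2) satisfies $\delta u_1=\dots=\delta u_S=0$. Suppose also that there is a field $E$, with $K(J)\subset E\subset\mathcal K$ and $\delta E\subset E$, all of whose $\delta$-constants lie in $K$. Then $J$ is algebraically independent over $K'$.*

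Proof. Let $C$ be the field of $\delta$-constants of $\mathcal K$. The chain rule gives $\psi_\alpha(u)\in C$. It therefore suffices to prove independence over $K(C)$.

Elements of $C$ that are linearly independent over $C\cap E$ remain so over $E$. Otherwise, take a shortest relation over $E$ and scale it so that one coefficient is 1. Applying $\delta$ gives a shorter relation, so all its coefficients are $\delta$-constants, a contradiction.

Suppose that $P(J)=0$ for a polynomial $P$ over $K(C)$. After clearing denominators, we can write $P=\sum_m\kappa_mP_m$, where $\kappa_m\in C$ and the $P_m$ have coefficients in $K$. Since $C\cap E\subset K$, we may take the $\kappa_m$ linearly independent over $C\cap E$. As $P_m(J)\in E$, it follows that $P_m(J)=0$ for every $m$. Thus every $P_m$ is zero. □

For the rest of this section, $\varphi$ is differentially transcendental. We put

$$w=q(x^*),\qquad J=\{\varphi_\alpha(w):|\alpha|\ge1\},\qquad J_m=\{\varphi_\alpha(w):1\le|\alpha|\le m\},$$

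and we omit the argument $w$. The set $J_1$ consists of the components of $\lambda$. The $f_j$ are now evaluated at $(\lambda,x^*)$. Since $x^*$ solves the polynomial system (2.2) with nonsingular Jacobian matrix $G$, both $x^*$ and $w$ are algebraic over $\mathbb Q(\theta,\lambda)$.

**Lemma 3.2.** *The set $J$ is algebraically independent over $K_0$.*

Proof. Write $\theta=(\gamma,\theta')$ and $q=\gamma+q^0$. System (2.2) does not contain $\gamma$, so it locally defines an analytic function $x(\theta',\lambda)$. We have

$$\gamma=w-q^0\big(x(\theta',\nabla\varphi(w))\big).$$

Thus $\theta\mapsto(w,\theta')$ has an analytic left inverse and is a local change of coordinates. By differential transcendence, $\theta'$, $w$ and $J$ are algebraically independent over $\mathbb Q$. As $w$ is algebraic over $\mathbb Q(\theta,J_1)$, the field $\mathbb Q(\theta,J_m)$ has transcendence degree at least $D+|J_m|$ for every $m\ge1$. This proves the lemma. □

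In the next two lemmas, $K$ is a closed field over which $J$ is algebraically independent. Put

$$E=\overline{K(J)},\qquad E_m=\overline{K(J_m)},\qquad E_0=K .$$

The formal derivatives $\partial/\partial\varphi_\alpha$ over $K$ extend uniquely to $E$ and preserve every $E_m$. If $R\in E_m$ and $\partial R/\partial\varphi_\alpha=0$ for all $|\alpha|=m$, then $R\in E_{m-1}$. This follows by differentiating the minimal polynomial of $R$ over $E_{m-1}(J_m)$.

**Lemma 3.3.** *The elements $f_1,\dots,f_D$ span a space of dimension at least $p$ over $K$.*

Proof. Differentiation of (2.2) gives

$$\partial x/\partial\lambda_i=-G^{-1}\nabla q_i(x).$$

This formula holds in $E$, and it also holds for the functions of Lemma 2.1. In both settings, therefore, each derivative of $f_j$ with respect to $\lambda$ is given by the same rational expression in $(\theta,\lambda,x)$. Its coefficients are rational and its denominator is a power of $\det G$.

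By Lemma 2.1 and analyticity, some minor $\Delta$ of order $p$ of the matrix $(\partial^\beta f_j/\partial\lambda^\beta)_{j,\beta}$ is nonzero at a solution of (2.2) with $\lambda_1\det G\ne0$. Use (2.2) to eliminate $b_1$. Then $\Delta$ becomes a nonzero rational function of $\lambda$, $x$ and the other $D-n$ data.

In $\mathcal K$, these $D+k$ quantities generate $\mathbb Q(\theta,\lambda,x^*)$, which has transcendence degree $D+k$. They are therefore algebraically independent, and $\Delta\neq0$ in $\mathcal K$. A linear relation over $K$ among the corresponding $f_j$ would also hold for all their derivatives with respect to $\lambda$, and would force $\Delta=0$. □

**Lemma 3.4.** *Let $\delta$ be given by (3.2), where $\sum_jc_jf_j\ne0$. Then $\delta E\subset E$, and every $\delta$-constant of $E$ belongs to $K$.*

Proof. Let $\delta_0$ be the derivation of $E$ that agrees with $\delta$ on $K$ and annihilates $J$. It preserves every $E_m$. For $R\in E$ we have

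$$\delta R=\delta_0R+\sum_\alpha\frac{\partial R}{\partial\varphi_\alpha}\,\delta\varphi_\alpha ,\tag{3.3}$$

because both sides are derivations from $E$ to $\mathcal K$ that agree on $K(J)$.

(a) Put $v=\delta w$, and let $e_i$ denote the unit vectors of $R^k$. By the chain rule,

$$\delta\varphi_\alpha=\sum_{i=1}^kv_i\varphi_{\alpha+e_i}.\tag{3.4}$$

In particular, $\delta\lambda=\Phi v$, where $\Phi$ is the Hessian matrix of $\varphi$ at $w$. Put $\omega=\delta_0w$ and $H=\partial w/\partial\lambda$. Their entries lie in $E_1$, and (3.3) gives $v=\omega+H\Phi v$.

The entries of $\Phi$ on and above the diagonal are algebraically independent over $E_1$. The determinant of $I-H\Phi$ is a polynomial in them with constant term 1, so it is nonzero. Consequently

$$v=(I-H\Phi)^{-1}\omega\in E_2^k .\tag{3.5}$$

Formulae (3.3)–(3.5) show that $\delta E\subset E$. Moreover, by (2.2),

$$\lambda^{\rm T}\omega=\sum_jc_jf_j+\sum_i\lambda_i\nabla q_i(x^*)^{\rm T}\delta_0x^*=\sum_jc_jf_j\ne0 .$$

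Hence $\omega\neq0$ and $v\ne0$.

(b) Let $R\in E_m$, where $m\ge2$ and $\delta R=0$. By (3.3)–(3.5), $\delta R$ is an affine function of the derivatives of order $m+1$, with coefficients in $E_m$. These derivatives are algebraically independent over $E_m$, so their coefficients vanish. The coefficient of $\varphi_\beta$, $|\beta|=m+1$, equals the coefficient of $\zeta^\beta$ in the polynomial

$$\Big(\sum_{i=1}^kv_i\zeta_i\Big)\Big(\sum_{|\alpha|=m}\frac{\partial R}{\partial\varphi_\alpha}\zeta^\alpha\Big).$$

The first factor is nonzero, so the second is zero. Thus $R\in E_{m-1}$.

(c) By (b), every $\delta$-constant $R\in E$ lies in $E_1$. With $\varrho=\partial R/\partial\lambda\in E_1^k$, we obtain

$$0=\delta_0R+\varrho^{\rm T}\Phi(I-H\Phi)^{-1}\omega .$$

This is an identity in the symmetric matrix of indeterminates $\Phi$. Its linear term at $\Phi=0$ gives $\varrho^{\rm T}\Phi\omega=0$. Substituting $\Phi=\zeta\zeta^{\rm T}$ and using $\omega\ne0$, we get $\varrho=0$. Hence $R\in E_0=K$. □

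**Theorem 3.1.** *Let $\varphi$ be differentially transcendental and let $U$ be admissible. No finite chain of extensions of $K_0$, each of width less than $p$, contains the vector $x^*$ or the value $F(x^*)$. Consequently, every method that terminates on $U$ has storage $S\ge p$, whatever the number of its instructions.*

Proof. We show by induction that $J$ is algebraically independent over every field of the chain. For $K_0$ this is Lemma 3.2.

Suppose that it holds for $K$, and consider an extension (3.1) of width $S<p$. The conditions $\delta u_i=0$ are $S$ homogeneous linear equations over $K$ for the vector $c$. Their solution space has dimension at least $D-S$. By Lemma 3.3, the vectors with $\sum_jc_jf_j=0$ form a space of dimension at most $D-p$. Some solution therefore satisfies $\sum_jc_jf_j\ne0$. Lemmas 3.4 and 3.1 now show that $J$ is independent over $K'$.

Let $K$ be the last field of the chain. If $x^*\in K^n$, then (2.4) shows that the $f_j$ span at most $k<p$ dimensions over $K$, contrary to Lemma 3.3. If $F(x^*)\in K$, then $\partial F(x^*)/\partial\gamma_1=\lambda_1\in K$, which is also impossible.

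Finally, a method with storage $S<p$ produces a chain of width $\max(S,k)<p$, so it cannot terminate on $U$. □

**Comments.** 1) Tests and loops do not help. Suppose that a method branches on signs of stored numbers and stops for every $\theta\in U$. It has countably many paths, each followed on a locally closed set of data. By Baire's theorem, one path is followed on an open set, and Theorem 3.1 applies to that path.

2) The fields of the chain contain all algebraic functions of the data and of earlier results. The bound thus remains true if linear systems and eigenvalue problems involving all the data are solved free of charge, provided the results depend smoothly on the data.

3) A perfect line search with a nondegenerate minimizer is a smooth function of the $\sum_i(d_i+1)$ coefficients of $q$ along the line. Such searches may be allowed whenever this number is less than $p$.

4) Smoothness cannot be replaced by continuity. By Kolmogorov's theorem [9], every continuous function on a cube is a superposition of addition and continuous functions of one variable.

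## 4. THE CONJUGATE GRADIENT ALGORITHMS

If $d\ge3$, we can recover all the data by interpolation and then apply the map $\theta\mapsto x^*(\theta)$. This uses storage $D+O(n+k)$. For fixed $k$ and $d$, we have $D/p\to1$ as $n\to\infty$, so Theorem 3.1 is asymptotically sharp.

Now let $d=2$, and write $G_i=\nabla^2q_i$ and $B=[b_1,\dots,b_k]$. We suppose that $U$ is admissible, that $G_1$ is positive definite, and that $x^*$ is the unique global minimizer of $F$ on $X$. The algorithms do not require differential transcendence.

Fix a nonzero vector $h_1\in R^n$. The conjugate gradient recurrence is

$$s_1=h_1,\quad \sigma_j=s_j^{\rm T}G_1s_j,\quad h_{j+1}=h_j-\frac{h_j^{\rm T}h_j}{\sigma_j}G_1s_j,\quad s_{j+1}=h_{j+1}+\frac{h_{j+1}^{\rm T}h_{j+1}}{h_j^{\rm T}h_j}s_j .\tag{4.1}$$

If $h_1$ is a cyclic vector of $G_1$, then $s_1,\dots,s_n$ are nonzero and mutually conjugate [7]. Hence

$$G_1^{-1}=\sum_{j=1}^n s_js_j^{\rm T}/\sigma_j .\tag{4.2}$$

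This is the unprojected form of the expansion in [11, (4.6)]. Once $b_1$ is stored, instruction (c) at $(s_j,e_1)$ supplies $G_1s_j$. Thus $G_1^{-1}$ can be applied to any vector with $n$ evaluations and storage $O(n+k)$.

For $a\ge2$, we also use the Lanczos recurrence [10]

$$\beta_ju_{j+1}=G_1^{-1}G_2u_j-\alpha_ju_j-\beta_{j-1}u_{j-1},\qquad \alpha_j=u_j^{\rm T}G_2u_j .\tag{4.3}$$

Here $u_0=0$, the vector $u_1$ is a positive multiple of $h_1$, $\beta_j>0$, and $u_j^{\rm T}G_1u_j=1$. If $h_1$ is cyclic for $G_1^{-1}G_2$, then $V=[u_1,\dots,u_n]$ satisfies $V^{\rm T}G_1V=I$, and $V^{\rm T}G_2V$ is tridiagonal with entries $\alpha_j,\beta_j$.

We call the data *regular* if $h_1$ is cyclic for $G_1$ and, in addition, $B$ has rank $k$ when $a=1$, or $h_1$ is cyclic for $G_1^{-1}G_2$ when $a\ge2$. Only a proper algebraic subset of the data is excluded.

**Algorithm 4.1** ($a=1$).

*Step 1:* Obtain $\gamma$ and $b_1$ by an evaluation at $(0,e_1)$. Set the symmetric $k\times k$ matrix $N$ to zero.

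*Step 2:* Run (4.1), keeping only the current vectors. For each $j\le n$, set $t:=q(s_j)-\gamma-\frac12\sigma_je_1$ and $N:=N+tt^{\rm T}/\sigma_j$.

*Step 3:* Find the vector $\mu\in R^k$ with $\mu_1=1$ that minimizes
$$\varphi\big(\gamma-N\mu+\tfrac12(\mu^{\rm T}N\mu)e_1\big).$$

*Step 4:* Obtain $B\mu$ by an evaluation at $(0,\mu)$. Run (4.1) again and accumulate $x:=-\sum_js_j(s_j^{\rm T}B\mu)/\sigma_j$.

**Algorithm 4.2** ($a\ge2$).

*Step 1:* Obtain $\gamma$, $b_1$ and $b_2$. Run (4.3), keeping only the current vectors and applying $G_1^{-1}$ by (4.2). Store all $\alpha_j$, $\beta_j$ and $B^{\rm T}u_j=\frac12(q(u_j)-q(-u_j))$.

*Step 2:* If $a\ge3$, generate all pairs $u_j,u_l$ with $l\le j$ by two nested runs of (4.3). For $3\le i\le a$, store
$$u_j^{\rm T}G_iu_l=q_i(u_j+u_l)-q_i(u_j)-q_i(u_l)+\gamma_i .$$

*Step 3:* The stored numbers determine the function $\xi\mapsto F(V\xi)$. Find its minimizer $\xi$.

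*Step 4:* Run (4.3) again and accumulate $x:=\sum_j\xi_ju_j$.

**Theorem 4.1.** *Under the assumptions of this section for $d=2$, the algorithms are methods with storage $p+O(n+k)$ that terminate on the regular data in $U$. They use $2n+2$ evaluations of type (c) if $a=1$, $O(n^2)$ if $a=2$, and $O(n^3)$ if $a\ge3$.*

Proof. In Algorithm 4.1 we have $t=B^{\rm T}s_j$, so $N=B^{\rm T}G_1^{-1}B$ by (4.2). The function in Step 3 is therefore $F(-G_1^{-1}B\mu)$. By (2.2), $x^*=-G_1^{-1}B\lambda/\lambda_1$. Since $B$ has rank $k$, Step 3 has the unique solution $\mu=\lambda/\lambda_1$, and Step 4 gives $x^*$. The matrix $N$ occupies $p$ locations.

In Algorithm 4.2, Step 3 gives $\xi=V^{-1}x^*$. The stored coefficients occupy

$$k+nk+(2n-1)+(a-2)n(n+1)/2=p+2n-1$$

locations. In both algorithms the remaining storage is $O(n+k)$, and the evaluation counts follow from the loops.

It remains to check that Step 3 is an instruction of type (a). Its result is determined by the stored coefficients and is analytic in $\theta$. It therefore suffices that the map from $\theta$ to these coefficients has local analytic right inverses. In Algorithm 4.1 this holds because $B\mapsto B^{\rm T}G_1^{-1}B$ is a submersion at rank $k$. In Algorithm 4.2, keep $V$ fixed and define $q$ by the perturbed coefficients in the basis $V$. Recurrence (4.3) then produces the same $V$, and hence these coefficients. □

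**Comments.** 1) Step 3 is an idealized operation, like a perfect line search, and it uses no further evaluations. For $a=r=1$, it is a perfect search along the line of parallel gradients described in [11, Lemma 3.2].

2) For $a=2$, Step 3 reduces by (2.2) to a search over the ratios of $\lambda_1,\dots,\lambda_k$. Each trial requires the solution of one tridiagonal system.

The next lemma shows that, locally, the storage bounds are attained even if only values of $F$ are available.

**Lemma 4.1.** *Let $\varphi$ be differentially transcendental. Every admissible set contains a nonempty open subset on which instruction (c) can be replaced by finitely many values of $F$ and instructions (a), with additional storage $O(n+kd)$.*

Proof. Fix $x^0=x^*(\theta^0)$ and consider data near $\theta^0$. Choose finitely many lines through $x^0$ such that a polynomial of degree at most $d$ is determined by its restrictions to them.

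On one of these lines, $\pi(t)=q(x^0+ts)$ has $m=\sum_i(d_i+1)$ coefficients. The derivatives of $\varphi(\pi(t))$ with respect to them are

$$t^j\varphi_{e_i}(\pi(t)),\qquad 0\le j\le d_i,\quad 1\le i\le k.$$

Their Wronskian at $t=0$ is an integer polynomial in the nonconstant coefficients of $\pi$ and the numbers $\varphi_\alpha(\pi(0))$. This polynomial is nonzero, as the example $\varphi=\sum_i\exp w_i$, $\pi_i(t)=\tau_it$ with distinct $\tau_i$ shows. By differential transcendence, the Wronskian is nonzero for a dense open set of data.

For such data we can choose $m$ small values of $t$ at which the map from the coefficients of $\pi$ to the values of $F$ has a nonsingular Jacobian matrix. Its local inverse recovers $\pi$. We shrink the set of data until this works on every line. The output of (c) is linear in the restrictions, so it can be accumulated one line at a time. □

## 5. FURTHER EXTENSION

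Elementary functions are not differentially transcendental, but the obstruction also occurs among them. Consider

$$F(x)=q_1(x)+\sum_{i=1}^r\exp l_i(x),\qquad 2\le r\le n,\tag{5.1}$$

where $q_1$ is quadratic with positive definite Hessian matrix $G_1$, and the $l_i=q_{i+1}$ are linear. The function $F$ is strongly convex, and every nonempty open set of such data is admissible.

We use the following case of a theorem of Ax [2, Theorem 3]. *Let $\delta$ be a derivation of a field of characteristic zero, with field of constants $C$. Let $z_i\ne0$ and $\delta z_i=z_i\delta y_i$ for $1\le i\le m$. If $y_1,\dots,y_m$ are linearly independent over $\mathbb Q$ modulo $C$, then $C(y,z)$ has transcendence degree at least $m+1$ over $C$.*

Choose $\theta^0$ so that $L=[b_2,\dots,b_{r+1}]$ has rank $r$, and use the fields of Section 3. Put

$$M=(L^{\rm T}G_1^{-1}L)^{-1},\quad y^0=l(-G_1^{-1}b_1),\quad y=l(x^*),\quad z_i=\exp y_i .$$

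The equation $G_1x^*+b_1+Lz=0$ gives

$$z=M(y^0-y).\tag{5.2}$$

The map $\theta\mapsto M$ is a submersion into the symmetric matrices. In particular, the entries $M_{ij}$, $i\le j$, are algebraically independent over $\mathbb Q$.

**Lemma 5.1.** *Let $y$ be algebraically independent over a closed field $K$. Let $\delta$ be a derivation (3.2) for which $\delta M$ is not a scalar multiple of $M$. Then $K(y)$ is stable under $\delta$, and all its $\delta$-constants lie in $K$.*

Proof. Put $A=(\delta M)M^{-1}$, $\eta=M\delta y^0$ and $Z={\rm diag}(z)$. By (5.2), the $z_i$ are also algebraically independent over $K$. Differentiating (5.2) and using $\delta z=Z\delta y$, we get

$$\delta y=v(y),\qquad v=(M+Z)^{-1}(Az+\eta).$$

Thus $K(y)$ is stable under $\delta$. Suppose that $\delta R=0$ for some $R\in K(y)\setminus K$.

(a) Let $K_1\subset K$ be generated over $\mathbb Q$ by the entries of $M$ and $y^0$ and the coefficients of $R$. Choose an integer $m$ greater than its transcendence degree $m_0$. Adjoin to $K$ independent vectors of indeterminates $y^{(1)},\dots,y^{(m)}$, define $z^{(j)}$ by (5.2), and extend $\delta$ by $\delta y^{(j)}=v(y^{(j)})$. Then $\delta z_i^{(j)}=z_i^{(j)}\delta y_i^{(j)}$.

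The field of constants $C$ of this extension contains every $R(y^{(j)})$. Each vector $y^{(j)}$ therefore satisfies a nontrivial polynomial equation over $CK_1$. Hence all the $y^{(j)}$ and $z^{(j)}$ together have transcendence degree at most $m_0+m(r-1)<mr$ over $C$.

By Ax's theorem, there are vectors $\nu_j\in\mathbb Q^r$, not all zero, with $\sum_j\nu_j^{\rm T}v(y^{(j)})=0$. The summands involve disjoint sets of indeterminates, so each belongs to $K$. We obtain a nonzero $\nu\in\mathbb Q^r$ and an element $\tau\in K$ such that

$$\nu^{\rm T}{\rm adj}(M+Z)(Az+\eta)=\tau\det(M+Z)\tag{5.3}$$

identically in $z$.

(b) Take new indeterminates $\zeta_j$ and substitute $z_j=-(M\zeta)_j/\zeta_j$. Then $(M+Z)\zeta=0$, so ${\rm adj}(M+Z)=\varrho\,\zeta\zeta^{\rm T}$ for a scalar $\varrho$. At $\zeta=(1,\dots,1)$, the matrix $M+Z$ is the Laplacian of the complete graph with the algebraically independent weights $-M_{ij}$. It has rank $r-1$, and hence $\varrho\ne0$. Now (5.3) gives $\zeta^{\rm T}(Az+\eta)=0$, that is,

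$$\zeta^{\rm T}\eta=\sum_{j=1}^r(A^{\rm T}\zeta)_j(M\zeta)_j/\zeta_j .$$

The left side has no poles, so $\zeta_j$ divides $(A^{\rm T}\zeta)_j(M\zeta)_j$. It does not divide $(M\zeta)_j$, since the off-diagonal entries of $M$ are nonzero. Thus $A$ is diagonal. The symmetry of $\delta M=AM$ then gives $A_{ii}=A_{jj}$ for all $i,j$, contrary to the assumption. □

**Theorem 5.1.** *Every method that terminates on a nonempty open set of functions (5.1) has storage*

$$S\ge r(r+1)/2-1 .$$

Proof. Write $\theta=(l(0),\theta')$. The matrix $M$ and the vector $y^0-l(0)$ depend only on $\theta'$. By (5.2), $l(0)$ is an analytic function of $(y,\theta')$, so $(y,\theta')$ are local coordinates. The $D+r$ functions $\theta'$, $y_i$, $\exp y_i$ are therefore algebraically independent. They lie in $\mathbb Q(\theta,y)$ by (5.2), so $y$ is algebraically independent over $K_0$.

The evaluations require only arithmetic and exponentials. The method therefore produces a chain of extensions of width $S$. Suppose that $S<r(r+1)/2-1$. For every closed field $K$, the map $c\mapsto\delta M$ sends $K^D$ onto the symmetric matrices over $K$. The image of the solutions of $\delta u_1=\dots=\delta u_S=0$ has dimension at least two, so it contains a matrix that is not a multiple of $M$.

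Lemmas 5.1 and 3.1 show that $y$ remains algebraically independent over every field of the chain. Since $y=l(x^*)$, none of these fields contains $x^*$. □

Table 1 collects the bounds. The first four rows assume that $\varphi$ is differentially transcendental. The last column holds under the assumptions of Section 4, and $r<n$ in the first and last rows.

**Table 1**

| model | necessary storage $p$ | sufficient storage |
|---|---|---|
| one quadratic and $r$ linear functions | $(r+1)(r+2)/2$ | $p+O(n)$ |
| two quadratic and $r$ linear functions | $(n+1)(r+2)$ | $p+O(n+r)$ |
| $a\ge3$ quadratic and $r$ linear functions | $(n+1)(a+r+(a-2)n/2)$ | $p+O(n+k)$ |
| $a$ polynomials of top degree $d\ge3$, with $k,d$ fixed | $k+a\binom nd$ | $(1+o(1))p$ |
| the function (5.1) | $r(r+1)/2-1$ | $p+O(n)$ |

These results concern exact termination in exact arithmetic and give no bound on the cost of an approximate solution. We have not proved that the evaluation counts of Theorem 4.1 are optimal. Our lower bound also does not cover algebraic functions $\varphi$. For them the minimizer already lies in $K_0$, and the corresponding question is related to the algebraic form of Hilbert's thirteenth problem.
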